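# Oracle Inference without Support Recovery: The Sharp Signal Threshold for Sparse High Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the nonzero parameters of a sparse model must be before tests and confidence intervals can match those of an oracle who knows the support. Existing theory proceeds through consistent model selection and needs signals of order $\sqrt{\log d/n}$, where $d$ is the dimension. We show that the right order is $\sqrt{\log s/n}$, where $s$ is the sparsity. This holds for general smooth, well-conditioned M-estimation problems whenever $s\log d=o(\sqrt n)$, with no irrepresentable condition and no sparsity of the inverse information matrix. When $s^3\log d=o(\sqrt n)$ we also determine the threshold sharply: it is $c_*\sqrt{\log s}$ standard errors, where $c_*\in(0.56,0.71)$ is given by an extremal problem for entire functions. Above it, the oracle is matched in every such model. Below it, there are Gaussian linear models in which the signal condition is of no use and the decorrelated score test is minimax optimal. Finally, we show that the dependence on $\log d$ returns once $s\log d$ reaches order $\sqrt n$.

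## 1 Introduction

Suppose that $n$ independent observations follow a model with parameter $\beta^*=(\theta^*,\gamma^*)\in\mathbb R^d$, where $d\ge n$. The scalar $\theta^*$ is of interest, and the nuisance vector $\gamma^*$ has an unknown support $S$ of size at most $s$. Inference on $\theta^*$ has two benchmarks. The partial information $I_{\theta|\gamma}$ is what remains after adjusting for all nuisance coordinates. The oracle information $I_{\theta|S}\ge I_{\theta|\gamma}$ is what remains after adjusting only for those in $S$. Their ratio can be arbitrarily large.

Ning and Liu (2014) attained the first benchmark in general models with their decorrelated score test. For the linear model, they bounded the minimax power by the second (their Theorem 4.9). They attained that bound under an irrepresentable condition and $\min_{j\in S}|\beta_j^*|\gtrsim\sqrt{\log d/n}$ (Proposition 4.12), and they identified the reliance on selection consistency as a limitation (Remark 4.14). The same reliance runs through the theory of the oracle property that began with Fan and Li (2001).

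This paper determines what oracle inference requires. Let $\sigma_j/\sqrt n$ be the standard error of the decorrelated estimator of $\beta_j^*$, and suppose that $|\beta_j^*|\ge a\sigma_j/\sqrt n$ for all $j\in S$.

1. **The threshold is free of the dimension.** If $s\log d=o(\sqrt n)$, then $a\to\infty$ and $a\ge(\sqrt2+\epsilon)\sqrt{\log s}$ suffice. A polynomial time estimator of any linear contrast then has the first order expansion of the oracle estimator (Theorem 3.5).

2. **The threshold is sharp.** If $s\to\infty$ and $s^3\log d=o(\sqrt n)$, then $a\ge(c_*+\epsilon)\sqrt{\log s}$ suffices (Theorem 3.6). If $a\le(c_*-\epsilon)\sqrt{\log s}$, there is a linear model in which no test has larger minimax local power than the decorrelated score test, although $I_{\theta|S}/I_{\theta|\gamma}$ is as large as we please (Theorem 4.1).

3. **The sparsity condition in the first result is necessary.** If $s\log d\gtrsim\sqrt n$ and $s\le d^{1/3}$, oracle inference needs $a\gtrsim\sqrt{\log d}$ (Theorem 4.3).

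When $\log s=o(\log d)$, the signals allowed in the first two results are far too weak to be located among the $d$ coordinates. The inference is nevertheless as precise as if they had been located.

### 1.1 Related Works

Oracle limit distributions for penalized estimators and tests were obtained by Fan and Li (2001), Zhang (2010), Fan and Lv (2011), Loh and Wainwright (2017), Shi et al. (2019) and Nishiyama (2026), among others. Nonconvex penalties remove the irrepresentable condition, but these results all pass through support recovery. Even for normal means, recovering most of the support needs $a$ of size $\sqrt{2\log(d/s)}$ (Butucea et al., 2018).

Ndaoud (2019) showed that the oracle $\ell_2$ risk is attainable without exact recovery, at a threshold that is again $\sqrt{2\log(d/s)}$ to first order. Li (2020) used signals of order $\sqrt{\log d/n}$ to reduce the bias of the debiased Lasso. Van de Geer (2019) showed that the variance $1/I_{\theta|\gamma}$ can sometimes be improved when the inverse information is not sparse. Her Example 1.1 also observes that signals much larger than $n^{-1/2}$ can reduce the Cramér–Rao bound to the oracle variance, and that consistent selection would attain it. We know of no earlier general result that attains the oracle variance under a signal condition free of $d$, and of no matching lower bound.

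Several of our tools are borrowed.

- The one-step correction follows Zhang and Zhang (2014), van de Geer et al. (2014) and Ning and Liu (2014).
- Screening on a separate sample follows Wasserman and Roeder (2009), and cross-fitting follows Schick (1986) and Chernozhukov et al. (2018).
- Algorithm 1 combines iterative soft thresholding (Daubechies et al., 2004) with recursive gradient updates (Nguyen et al., 2017).
- Inverting the Gaussian convolution, and pairing estimators with priors by duality, are established techniques (Lepski et al., 1999; Cai and Jin, 2010; Cai and Low, 2011).
- Theorem 4.3 adapts a construction of Ren et al. (2015) and Cai and Guo (2017).

### 1.2 Organization of the Paper

Section 2 constructs the estimators and defines $c_*$. Section 3 gives the general theory, Section 4 the lower bounds, and Section 5 the remaining questions. The proofs are in the appendices.

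### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\mathbb E|W|^p)^{1/p}$. For a matrix $V$ with rows $V_k$, let $|V|_\infty=\max_k\|V_k\|$. The map $\mathrm{ST}_\tau$ replaces each row by $(1-\tau/\|V_k\|)_+V_k$. A vector is treated as a one-column matrix, and $e_j$ is the $j$th basis vector.

The variable $\xi$ is standard normal, with density $\phi$, distribution function $\Phi$ and upper $\alpha$ quantile $z_\alpha$. The constant $C$ may change between lines. The model, $d$, $s\ge2$ and $a$ may all depend on $n$.

## 2 Screened Score Function for High Dimensional Models

### 2.1 Modeling Framework

Let $\ell_i(\beta)$, $i\le n$, be i.i.d. twice continuously differentiable losses, and let $\ell_D$ be their average over $i\in D$. The target satisfies $\mathbb E\nabla\ell_i(\beta^*)=0$, and $\theta^*=\beta_1^*$. This includes the least false parameter of a misspecified model. Define
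$$\mathbf I(\beta)=\mathbb E\nabla^2\ell_i(\beta),\quad \mathbf I=\mathbf I(\beta^*),\quad \Sigma=\mathrm{Cov}\{\nabla\ell_i(\beta^*)\},\quad \sigma_j^2=(\mathbf I^{-1})_{jj}.$$
Let $S=\{j\ge2:\beta_j^*\ne0\}$ and $T=S\cup\{1\}$. Then $I_{\theta|\gamma}=1/\sigma_1^2$ and $I_{\theta|S}=1/(\mathbf I_{TT}^{-1})_{11}$. For a unit vector $\mathbf c$, let $u$ vanish outside $T$ and satisfy $u_T=\mathbf I_{TT}^{-1}\mathbf c_T$.

**Definition 2.1.** An estimator $\widehat\theta_{\mathbf c}$ has the *oracle expansion* if
$$\sqrt n(\widehat\theta_{\mathbf c}-\mathbf c^\top\beta^*)=-\frac1{\sqrt n}\sum_{i=1}^nu^\top\nabla\ell_i(\beta^*)+o_P(1).$$

This is the classical expansion of the M-estimator fitted on $T$. The choice $\mathbf c=e_1$ gives inference on $\theta^*$.

We split the sample into a fixed number $N>8$ of equal blocks $D_1,\dots,D_N$, discarding fewer than $N$ observations. Put $D_0=D_9\cup\dots\cup D_N$ and $n_0=|D_0|$. Let $\widehat\beta$ be a penalized estimator computed from $D_1$.

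### 2.2 Decorrelation without a Sparse Inverse

We need approximate solutions of $\mathbf I(\widehat\beta)V=E$ when the exact solution may be dense. Let $\kappa$ and $K$ be the eigenvalue bounds in Assumption 3.1, and let $C_0$ be a large constant depending only on $\kappa,K,N$. Set
$$\eta=\frac1{2K},\quad q=1-\frac{\kappa}{4K},\quad \tau_t=C_0\,tq^t\sqrt{\frac{\log d}{n}},\quad \lambda_0=\frac2\eta\sum_{t\ge1}\tau_t+\frac1n\asymp\sqrt{\frac{\log d}n}.$$

**Algorithm 1.** $\mathrm{Solve}(D,A,E,\lambda)$, for a block $D$, an index set $A$, a matrix $E$ with rows indexed by $A$ and $\|E\|_F\le1$, and $\lambda\ge\lambda_0$.

(i) Let $\bar t=\lceil\log n/\log(1/q)\rceil$. Take disjoint batches from $D$ of sizes $\lfloor|D|/(2t^2)\rfloor$, $t\le\bar t$. Let $\widehat H_t$ be the $A\times A$ submatrix of the average Hessian of batch $t$ at $\widehat\beta$.

(ii) Start from $V^{(-1)}=0$, $G^{(0)}=\eta E$ and $V^{(0)}=\mathrm{ST}_{\eta\lambda}(G^{(0)})$. For $t=1,\dots,\bar t$, compute
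$$G^{(t)}=G^{(t-1)}+\mathrm{ST}_{\tau_t}\{(\mathrm{Id}-\eta\widehat H_t)(V^{(t-1)}-V^{(t-2)})\},\qquad V^{(t)}=\mathrm{ST}_{\eta\lambda}(G^{(t)}).$$

(iii) Return $V^{(\bar t)}$, with zero rows added outside $A$.

### 2.3 The Screened One-Step Estimator

**Algorithm 2.** Take the screening sample to be $D_\star=D_0$.

(i) Compute $\widehat v_j=\mathrm{Solve}(D_2,\{1,\dots,d\},e_j,\lambda_0)$ for every $j$.

(ii) Let
$$A=\{1\}\cup\{j:\sqrt n\,|\widehat\beta_j-\widehat v_j^\top\nabla\ell_{D_\star}(\widehat\beta)|>\sqrt a\}.$$
Let $\bar\beta$ equal $\widehat\beta$ on $A$ and zero elsewhere.

(iii) Compute $\widehat u=\mathrm{Solve}(D_4,A,\mathbf c_A,\lambda_0)$ and
$$\widetilde\theta=\mathbf c^\top\bar\beta-\widehat u^\top\nabla\ell_{D_5}(\bar\beta).$$

(iv) Average $\widetilde\theta$ over the $N$ cyclic relabelings of the blocks.

Apart from the penalized fits, this takes $O(nd^2)$ operations.

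The set $A$ does not estimate $T$, and it may contain far more than $n$ null coordinates. However, each fixed null coordinate enters $A$ with probability $o(1)$. Including coordinate $j$ costs information in proportion to $(\mathbf c-\mathbf Iu)_j^2$, and these weights have a bounded sum. The total cost of the false inclusions is therefore $o_P(1)$, whatever the value of $d$.

Omitted signals are more serious, because their biases add. Algorithm 2 needs $a$ large enough that no signal is omitted. To reach the sharp threshold we allow omissions and estimate their bias.

### 2.4 An Extremal Problem and the Bias Correction

Since $s$ biases with weights $s^{-1/2}$ can add up, we need a statistic $\psi(\mu+\xi)$ that behaves like $\mu+\xi$ near $\mu=0$ and has mean at most $s^{-1/2}$ for $|\mu|\ge a$. Its mean is an entire function of $\mu$, and a bound on its variance limits the growth of that function. This leads to the following definition.

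Let $\varrho(t)$ be the distance from $t\in\mathbb R$ to $\{0\}\cup\{x:|x|\ge1\}$, and put
$$\Psi(x+iy)=\frac{y^2}2+\max_{t\in\mathbb R}\Big\{\frac{\varrho(t)^2}4-\frac{(t-x)^2}2\Big\}.$$

**Definition 2.2.** For $b>0$, let $\Lambda(b)$ be the supremum of all $L$ for which there are $t>0$ and an entire function $F$ with
$$F(0)=1,\qquad |F(z)|\le e^{t\{\Psi(z)+b\}}\ \ (z\in\mathbb C),\qquad |F(x)|\le e^{-tL}\ \ (x\in\mathbb R,\ |x|\ge1).\tag{2.1}$$
Set $\Lambda=\lim_{b\downarrow0}\Lambda(b)$ and $c_*=(2\Lambda)^{-1/2}$.

**Lemma 2.3.** We have $1\le\Lambda<1.55$, and hence $0.56<c_*\le1/\sqrt2$.

**Lemma 2.4.** Fix $c_1\in(c_*,1)$ and let $a_1=c_1\sqrt{\log s}$. There are smooth real functions $\psi=\psi_s$ such that, with $g(\mu)=\mathbb E\psi(\mu+\xi)$, the following hold as $s\to\infty$.

(a) $g(0)=0$, and $|g(\mu)|\le s^{-1/2}$ for $|\mu|\ge a_1$.

(b) $\sup_{|\mu|\le1}\mathbb E\{\psi'(\mu+\xi)-1\}^2\to0$, and $\sup_{|\mu|\ge a_1}\mathbb E\psi'(\mu+\xi)^2\le C$.

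(c) $\|\psi^{(k)}\|_\infty\le s^{1/16}$ for $1\le k\le4$.

Both lemmas are proved in Appendix B.

**Algorithm 3.** Run steps (i)–(iii) of Algorithm 2 with $D_\star=D_3$, and continue as follows.

(iv) Let $\widehat r=\mathrm{ST}_{1/s}\{\mathbf c-\nabla^2\ell_{D_6}(\widehat\beta)\widehat u\}$ and $B=\{j\notin A:\widehat r_j\ne0\}$. If $B$ is empty, the correction below is zero.

(v) Let $E_B$ have columns $e_j$, $j\in B$, and let $\lambda_1=s^{-1/2}n^{-1/4}$. Denote by $\widetilde v_j$ the columns of
$$\widetilde V=|B|^{1/2}\,\mathrm{Solve}(D_7,\{1,\dots,d\},|B|^{-1/2}E_B,\lambda_1).$$

(vi) Let $\widehat\sigma_j^2$ be the sample variance of $\widetilde v_j^\top\nabla\ell_i(\widehat\beta)$ over $D_8$, and put
$$x_j=\sqrt{n_0}\,\{\widehat\beta_j-\widetilde v_j^\top\nabla\ell_{D_0}(\widehat\beta)\}/\widehat\sigma_j.$$

(vii) Average the following over the cyclic relabelings:
$$\widetilde\theta+n_0^{-1/2}\sum_{j\in B}\widehat r_j\widehat\sigma_j\{x_j-\psi(x_j)\}.$$

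## 3 A General Theory for Oracle Tests and Confidence Intervals

The constants $\kappa,K>0$ below do not depend on $n$.

**Assumption 3.1** (Information). $\kappa\,\mathrm{Id}\preceq\Sigma\preceq\mathbf I\preceq K\,\mathrm{Id}$.

**Assumption 3.2** (Tails and Smoothness). For all unit vectors $v,v'$ and all $\|\beta-\beta^*\|\le\kappa$,
$$\|v^\top\nabla\ell_i(\beta^*)\|_{\psi_1}\le K,\qquad\|v^\top\nabla^2\ell_i(\beta)v'\|_{\psi_1}\le K,\qquad\|\mathbf I(\beta)-\mathbf I\|\le K\|\beta-\beta^*\|.$$

**Assumption 3.3** (Initial Estimator). $\|\widehat\beta-\beta^*\|_1=O_P(s\sqrt{\log d/n})$ and $\|\widehat\beta-\beta^*\|^2=O_P(s\log d/n)$.

**Assumption 3.4** (Minimal Signal). $|S|\le s$, and $|\beta_j^*|\ge a\sigma_j/\sqrt n$ for all $j\in S$.

Assumption 3.4 does not restrict $\theta^*$. It weakens as $a$ decreases, so in this section we take $a\le\log n$ without loss of generality.

For a correctly specified likelihood, $\Sigma=\mathbf I$. For another loss with well-conditioned $\Sigma$ and $\mathbf I$, multiplying the loss by a constant gives $\Sigma\preceq\mathbf I$. Assumptions 3.1–3.3 hold for linear regression with sub-Gaussian noise and a well-conditioned sub-Gaussian covariate vector. They also hold for logistic regression with such covariates and bounded $\|\beta^*\|$. In both cases one may use the Lasso (Negahban et al., 2012).

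**Theorem 3.5.** Suppose that Assumptions 3.1–3.4 hold, $s\log d=o(\sqrt n)$, $a\to\infty$, and $a\ge c_0\sqrt{\log s}$ for a constant $c_0>\sqrt2$. Choose $N$ with $c_0^2(1-8/N)>2$. Then, for every sequence of unit vectors $\mathbf c$, the output of Algorithm 2 has the oracle expansion.

**Theorem 3.6.** Suppose that Assumptions 3.1–3.4 hold, $s\to\infty$, $s^3\log d=o(\sqrt n)$, and $a\ge c_0\sqrt{\log s}$ for a constant $c_0>c_*$. Choose $N$ and $c_1$ with
$$c_*<c_1<\min\{1,\,c_0\sqrt{1-8/N}\}.$$
Then, for every sequence of unit vectors $\mathbf c$, the output of Algorithm 3 has the oracle expansion.

For $\mathbf c=e_1$, write $\widehat\theta$ for the output. Let $\widehat V$ be the average of $\{\widehat u^\top\nabla\ell_i(\bar\beta)\}^2$ over $i\in D_5$ and over the relabelings.

**Corollary 3.7.** Under the conditions of either theorem, $\sqrt n(\widehat\theta-\theta^*)/\widehat V^{1/2}\rightsquigarrow N(0,1)$. If $\Sigma=\mathbf I$, then $\widehat V=1/I_{\theta|S}+o_P(1)$. In that case, the test that rejects $\theta^*=0$ when $\sqrt n\,\widehat\theta>z_\alpha\widehat V^{1/2}$ has power
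$$1-\Phi(z_\alpha-hI_{\theta|S}^{1/2})+o(1)\quad\text{at }\theta^*=h/\sqrt n.$$

*Proof.* Appendix A proves the two theorems and the corollary. □

**Remark 3.8.** The sequence of models is arbitrary. Hence the conclusions are uniform over any class on which the assumptions hold uniformly. If $s$ is bounded, Theorem 3.5 only needs $\sqrt n\min_{j\in S}|\beta_j^*|\to\infty$, at any rate, even when $\log d$ is nearly $\sqrt n$.

## 4 Minimax Optimality in High Dimensional Linear Models

### 4.1 Below the Threshold

Fix $\omega>0$ and consider
$$Y=\theta Z+\gamma^\top X+\epsilon,\qquad Z=w^\top X+\zeta.\tag{4.1}$$
Here $X\sim N(0,\mathrm{Id}_{d-1})$ and $\epsilon,\zeta\sim N(0,1)$ are independent. The first $2s$ entries of $w$ equal $\omega/\sqrt{2s}$, and the others vanish. This model satisfies Assumptions 3.1 and 3.2. For $|S|\le s$,
$$I_{\theta|\gamma}=1,\qquad I_{\theta|S}\ge1+\omega^2/2,\qquad 1\le\sigma_j^2\le1+\omega^2/(2s).$$
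Let $\Omega(a)$ be the set of $\gamma$ satisfying Assumption 3.4.

**Theorem 4.1.** Suppose that $s\to\infty$, $s=o(n)$, and $a\le c_0\sqrt{\log s}$ for a constant $c_0<c_*$. Let $T_n$ be tests, possibly depending on $w$, with $\limsup_n\sup_{\gamma\in\Omega(a)}\mathbb E_{0,\gamma}T_n\le\alpha$. Then for every $h>0$,
$$\limsup_{n\to\infty}\ \inf_{\gamma\in\Omega(a)}\mathbb E_{h/\sqrt n,\gamma}T_n\le1-\Phi(z_\alpha-hI_{\theta|\gamma}^{1/2}).$$

*Proof.* See Appendix C.1. □

**Remark 4.2.** When $s\log d=o(\sqrt n)$, the decorrelated score test attains this bound with no signal condition (Ning and Liu, 2014, Theorem 4.7). Now let $s^3\log d=o(\sqrt n)$ and $a=c_0\sqrt{\log s}$. As $c_0$ crosses $c_*$, the minimax power in (4.1) jumps from $1-\Phi(z_\alpha-h)$ to the oracle value $1-\Phi(z_\alpha-h\sqrt{1+\omega^2/2})$. In particular, $c_*$ in Theorem 3.6 cannot be lowered.

### 4.2 Necessity of the Sparsity Condition

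Consider all centered Gaussian linear models with $\|\mathrm{Cov}(Z,X)-\mathrm{Id}\|\le1/2$ and noise variance in $[1/2,1]$. Take the loss $(Y-\theta Z-\gamma^\top X)^2/2$, and let $\mathcal P(a)$ be the subclass satisfying Assumption 3.4.

**Theorem 4.3.** Fix $h>0$. Suppose that $s\log d\ge32h\sqrt n$, $s\le d^{1/3}$, $\log d=o(n)$ and $a\le\sqrt{\log d}/6$. Every test of $\theta=0$ with asymptotic level $\alpha$ uniformly over $\mathcal P(a)$ has power at most $\alpha+o(1)$ at some member of $\mathcal P(a)$ with $\theta=h/\sqrt n$.

*Proof.* See Appendix C.2. □

## 5 Discussion

Oracle inference and model selection have different thresholds. Selection must control errors over $d$ coordinates. Inference must only keep $s$ small biases from accumulating, provided that $s\log d=o(\sqrt n)$.

The threshold $c_*\sqrt{\log s}$ is sharp over the class of models, and a particular design may need less. As with any oracle procedure, validity is guaranteed only under the signal condition (Leeb and Pötscher, 2008). Our procedures use $a$, $\kappa$ and $K$, and Algorithm 3 also uses $s$. Unlike Ning and Liu, we bound the largest eigenvalue of $\mathbf I$.

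Two questions remain open. We have no closed form for $c_*$. Also, when $s\log d=o(\sqrt n)$ but $s^3\log d\ne o(\sqrt n)$, we have only placed the leading constant in $[c_*,\sqrt2]$.

## A Proofs of the General Results

Fix one labeling of the blocks. Write $\Delta=\widehat\beta-\beta^*$ and $H=\mathbf I(\widehat\beta)$. By Assumption 3.3, at the cost of an arbitrarily small probability, we may condition on $D_1$ and assume that
$$\|\Delta\|_1\le Cs\sqrt{\log d/n},\qquad\|\Delta\|^2\le Cs\log d/n.$$
Then $\|H-\mathbf I\|\le K\|\Delta\|\to0$, so the eigenvalues of $H$ lie in $[\kappa/2,2K]$ for large $n$. Integrating the Hessian along a segment gives, for $\|\delta\|\le\kappa$,
$$\|v^\top\{\nabla\ell_i(\beta^*+\delta)-\nabla\ell_i(\beta^*)\}\|_{\psi_1}\le K\|v\|\|\delta\|,\qquad\|\mathbb E\nabla\ell_i(\beta^*+\delta)-\mathbf I\delta\|\le K\|\delta\|^2.\tag{A.1}$$
Together with Assumption 3.1, this yields, uniformly in $v$ and for $i\notin D_1$,
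$$(\kappa/2)\|v\|^2\le\mathrm{Var}\{v^\top\nabla\ell_i(\widehat\beta)\}\le(1+o(1))\,v^\top Hv.\tag{A.2}$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** Suppose that $(A,E)$ is independent of $D$. With probability at least $1-Cd^{-2}\log n$, the output $V$ of Algorithm 1 has $\|V\|_F\le C$ and at most $C/\lambda^2$ nonzero rows. On the same event, there is a matrix $\Xi$ with $|\Xi|_\infty\le\lambda_0$ such that
$$|E-H_{AA}V+\Xi|_\infty\le\lambda,\qquad(E-H_{AA}V+\Xi)_k=\lambda V_k/\|V_k\|\ \text{ whenever }V_k\ne0.\tag{A.3}$$
In particular, $|E-H_{AA}V|_\infty\le2\lambda$ and $\mathrm{tr}\{V^\top(E-H_{AA}V)\}\ge0$.

*Proof.* Put $M=\mathrm{Id}-\eta H_{AA}$, so that $\|M\|\le q$, and let $P_t=V^{(t)}-V^{(t-1)}$. We show by induction that $\|P_t\|_F\le\eta q^t$. This holds for $t=0$.

The matrix $P_{t-1}$ is independent of batch $t$. By Minkowski's inequality and Assumption 3.2, the length of each row of $\{\nabla^2\ell_i(\widehat\beta)\}_{AA}P_{t-1}$ has $\psi_1$ norm at most $C\|P_{t-1}\|_F$. Every batch has size at least $n/(C\log^2n)\ge3\log d$. Lemma D.1 and a union bound over rows give, for large $C_0$,
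$$\eta\,|(\widehat H_t-H_{AA})P_{t-1}|_\infty\le\tau_t$$
with probability at least $1-2d^{-2}$.

On this event, each row of $G^{(t)}-G^{(t-1)}$ is no longer than the corresponding row of $MP_{t-1}$, and differs from it by at most $2\tau_t$. Soft thresholding is nonexpansive, so
$$\|P_t\|_F\le\|G^{(t)}-G^{(t-1)}\|_F\le q\|P_{t-1}\|_F.$$
This completes the induction.

Let $G=G^{(\bar t)}$. Summing the increments gives $\|V\|_F\le\|G\|_F\le\eta/(1-q)$ and
$$G=\eta E+MV+\eta\,\Xi,\qquad|\Xi|_\infty\le\frac2\eta\sum_t\tau_t+q^{\bar t}\le\lambda_0.$$
Thus $G-V=\eta(E-H_{AA}V+\Xi)$, and (A.3) follows from $V=\mathrm{ST}_{\eta\lambda}(G)$. A nonzero row of $V$ requires $\|G_k\|>\eta\lambda$, which bounds their number. The last two claims follow from (A.3) and $\lambda\ge\lambda_0$. □

We make at most $d+2$ calls and $d\ge n$, so all succeed with probability tending to one. From now on we also condition on a value of $D_2$ for which its $d$ calls succeed.

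**Lemma A.2.** For every $j$,
$$\sqrt n\{\widehat\beta_j-\widehat v_j^\top\nabla\ell_{D_\star}(\widehat\beta)\}=\sqrt n\beta_j^*+o(1)+\zeta_j,$$
where the $o(1)$ term is uniform in $j$. Here $\zeta_j/\sqrt n$ is an average over $D_\star$ of centered i.i.d. variables with bounded $\psi_1$ norm and variance at most $(1+o(1))\sigma_j^2$. Consequently,
$$\mathbb P(j\in A)\le C/a\ \ (j\notin T),\qquad\mathbb P(j\notin A)\le C/(n\beta_j^{*2})\le C/a^2\ \ (j\in S).\tag{A.4}$$

*Proof.* By (A.1) and Lemma A.1, the bias is at most
$$\sqrt n\{|e_j-H\widehat v_j|_\infty\|\Delta\|_1+C\|\Delta\|^2\}\le Cs\log d/\sqrt n.$$
Lemma A.1 and the Cauchy–Schwarz inequality also give
$$\widehat v_j^\top H\widehat v_j\le e_j^\top\widehat v_j\le\{(H^{-1})_{jj}\,\widehat v_j^\top H\widehat v_j\}^{1/2}.$$
Hence $\widehat v_j^\top H\widehat v_j\le(H^{-1})_{jj}=(1+o(1))\sigma_j^2$, and (A.2) gives the variance bound. For $j\in S$ we have $\sqrt n|\beta_j^*|\ge a/\sqrt K\gg\sqrt a$. Chebyshev's inequality now proves (A.4). □

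**Lemma A.3.** Let $r=\mathbf c-H\widehat u$. Then $\|r\|\le C$ with probability tending to one, $\|\widehat u-u\|=o_P(1)$, $\|r_S\|=o_P(1)$, and
$$\widetilde\theta-\mathbf c^\top\beta^*=-u^\top\nabla\ell_{D_5}(\beta^*)-\sum_{j\in S\setminus A}r_j\beta_j^*+o_P(n^{-1/2}).\tag{A.5}$$

*Proof.* The vector $r^o=\mathbf c-\mathbf Iu$ vanishes on $T$, so $u^\top r^o=0$. Lemma A.1 gives $\|\widehat u\|+\|r\|\le C$, $|r_A|_\infty\le2\lambda_0$ and $\widehat u^\top r\ge0$. Since $H(\widehat u-u)=r^o-r+(\mathbf I-H)u$,
$$\frac\kappa2\|\widehat u-u\|^2\le\widehat u^\top r^o+u^\top r+o(1)\le C\|r^o_{A\setminus T}\|+C\|u_{T\setminus A}\|+2\lambda_0\|u\|_1+o(1).$$
The vectors $r^o$ and $u$ are deterministic and bounded. By (A.4),
$$\mathbb E\|r^o_{A\setminus T}\|^2+\mathbb E\|u_{T\setminus A}\|^2\le C/a\to0.$$
Also $\lambda_0\|u\|_1\le C\lambda_0\sqrt s\to0$. Therefore $\|\widehat u-u\|=o_P(1)$, and $\|r_S\|\le\|r-r^o\|=o_P(1)$.

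Let $\bar\Delta=\bar\beta-\beta^*$. By (A.4), $\mathbb E\|\beta^*_{S\setminus A}\|^2\le Cs/n$, so $\|\bar\Delta\|^2=O_P(s\log d/n)$. Condition on all blocks except $D_5$. For $i\in D_5$, (A.1) shows that
$$\widehat u^\top\nabla\ell_i(\bar\beta)-u^\top\nabla\ell_i(\beta^*)\tag{A.6}$$
has mean $\widehat u^\top H\bar\Delta+O_P(s\log d/n)$ and second moment $o_P(1)$. Hence
$$\widetilde\theta-\mathbf c^\top\beta^*=-u^\top\nabla\ell_{D_5}(\beta^*)+r^\top\bar\Delta+o_P(n^{-1/2}).$$
Finally, $r^\top\bar\Delta=r_A^\top\Delta_A-\sum_{j\in S\setminus A}r_j\beta_j^*$, and $|r_A^\top\Delta_A|\le2\lambda_0\|\Delta\|_1=o(n^{-1/2})$. □

### A.2 Proof of Theorem 3.5

If $j\in S\setminus A$, then $|\zeta_j|\ge(1-o(1))a\sigma_j$. Since $D_\star=D_0$ and $a\le\log n$, Lemmas A.2 and D.1 give
$$\mathbb P(S\not\subset A)\le2s\exp\{-(1-o(1))(1-8/N)a^2/2\}.$$
This tends to zero because $\log s\le a^2/c_0^2$ and $a\to\infty$. The sum in (A.5) is thus empty with probability tending to one. Each block plays the role of $D_5$ once, so averaging (A.5) gives the oracle expansion. □

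### A.3 Proof of Theorem 3.6

*Step 1: the weights.* With probability tending to one, Lemma D.1 gives
$$|\{\nabla^2\ell_{D_6}(\widehat\beta)-H\}\widehat u|_\infty\le C\sqrt{\log d/n}\le1/(2s).$$
Then $|\widehat r_j|\le|r_j|$ and $|\widehat r_j-r_j|\le2/s$ for all $j$, and $|r_j|\ge1/(2s)$ on $B$. It follows that
$$|B|\le Cs^2,\qquad\|\widehat r_B\|\le C,\qquad\|\widehat r_B\|_1\le Cs,\qquad\|\widehat r_{B\cap S}\|=o_P(1).\tag{A.7}$$
By (A.4), $\mathbb E\|\beta^*_{S\setminus A}\|_1\le Cs/(a\sqrt n)$. Replacing $r_j$ by $\widehat r_j$ in (A.5) therefore changes it by $o_P(n^{-1/2})$.

Put $\alpha_j=\widehat r_j\widehat\sigma_j$ and $\mu_j^*=\sqrt{n_0}\beta_j^*/\widehat\sigma_j$. It remains to show that
$$R_n=\sum_{j\in B}\alpha_j\{x_j-\psi(x_j)-\mu_j^*\}=o_P(1).$$

*Step 2: the directions.* Let $\delta_n=(s^3\log d/\sqrt n)^{1/2}\to0$. Both $s\lambda_0/\lambda_1$ and $s^2\lambda_1\sqrt{\log d}$ are $O(\delta_n)$.

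Let $J$ index the nonzero rows of $\widetilde V$. By (A.3), there is a positive diagonal matrix $Q$ such that
$$\widetilde V=\Gamma E_B+|B|^{1/2}\,\Gamma\Xi,$$
where $\Gamma$ is $(H_{JJ}+Q)^{-1}$ padded with zeros. The last term has Frobenius norm at most $Cs|J|^{1/2}\lambda_0=O(\delta_n)$.

We have $\Gamma H\Gamma\preceq\Gamma\preceq H^{-1}$. The first inequality holds because $Q\succeq0$. The second holds because $y^\top\Gamma y$ is the maximum of $2y^\top v-v^\top(H+Q)v$ over $v$ supported on $J$. Thus
$$\|\widetilde V\|\le C,\qquad\widetilde v_j^\top H\widetilde v_j\le(1+o(1))\sigma_j^2.$$
Lemma A.1 also gives $|E_B-H\widetilde V|_\infty\le Cs\lambda_1=o(1)$, so $\|\widetilde v_j\|\ge1/C$.

By (A.2), the variance $\omega_j^2$ of $\widetilde v_j^\top\nabla\ell_i(\widehat\beta)$ lies between $1/C$ and $(1+o(1))\sigma_j^2$. Since $\sum_{j\in B}\mathbb E(\widehat\sigma_j^2-\omega_j^2)^2\le C|B|/n$, we may assume, at the cost of an arbitrarily small probability, that
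$$\max_{j\in B}|\widehat\sigma_j^2-\omega_j^2|\le Cs/\sqrt n.$$
In particular, $\alpha$ satisfies the norm bounds in (A.7).

*Step 3: Gaussian approximation.* Condition on $D_1,\dots,D_8$. Then
$$x=\mu+n_0^{-1/2}\sum_{i\in D_0}W_i,\qquad\mu=\mu^*+b.$$
The $W_i$ are centered and i.i.d., with $\|W_{ij}\|_{\psi_1}\le C$, $\|\mathrm{Cov}(W_i)\|\le C$ and $|\mathrm{Var}(W_{ij})-1|\le Cs/\sqrt n$. By (A.1), the bias vector satisfies
$$\|b\|\le C\sqrt n\,\{|E_B-H\widetilde V|_\infty\|\Delta\|_1+\|\widetilde V\|\|\Delta\|^2\}=o(1).$$
For $j\in B\setminus S$ we have $\mu_j=b_j$, because $1\notin B$. For $j\in B\cap S$ we have $|\mu_j|\ge(1-o(1))a\sqrt{n_0/n}\ge a_1$.

Lindeberg's replacement argument, followed by a change of the Gaussian variance to one, gives
$$|\mathbb Ef(x_j)-\mathbb Ef(\mu_j+\xi)|\le C(\|f''\|_\infty+\|f'''\|_\infty)\,s/\sqrt n.\tag{A.8}$$
The same bound holds for the vector $x^{(i)}$ obtained by deleting summand $i$. For $f=\psi$ and $f=(1-\psi')^2$, Lemma 2.4(c) makes the right side at most $Cs^{9/8}/\sqrt n=o(1/s)$.

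*Step 4: the mean.* By (A.7) and (A.8),
$$\mathbb ER_n=\sum_{j\in B}\alpha_j\{b_j-g(\mu_j)\}+o(1).$$
Lemma 2.4 gives $|g(b_j)|\le2|b_j|$ for $j\notin S$, and $|g(\mu_j)|\le s^{-1/2}$ for $j\in S$. Hence
$$|\mathbb ER_n|\le3\|\alpha\|\|b\|+\|\alpha_{B\cap S}\|+o(1)=o_P(1).$$

*Step 5: the variance.* The Efron–Stein inequality gives $\mathrm{Var}(R_n)\le\sum_i\mathbb E\{R_n(x)-R_n(x^{(i)})\}^2$. By Taylor's formula,
$$|R_n(x)-R_n(x^{(i)})|\le n_0^{-1/2}\Big|\sum_j\alpha_j\{1-\psi'(x_j^{(i)})\}W_{ij}\Big|+\frac{s^{1/16}}{n_0}\sum_j|\alpha_j|W_{ij}^2.$$
The vector $W_i$ is independent of $x^{(i)}$ and has bounded covariance. Using (A.8) and Lemma 2.4(b),
$$\mathrm{Var}(R_n)\le C\sum_j\alpha_j^2\,\mathbb E\{1-\psi'(\mu_j+\xi)\}^2+o(1)+\frac{Cs^{1/8}\|\alpha\|_1^2}{n}\le C\|\alpha_{B\cap S}\|^2+o(1).$$
This is $o_P(1)$, so $R_n=o_P(1)$. Averaging over the relabelings completes the proof. □

### A.4 Proof of Corollary 3.7

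The second moment bound for (A.6) and the law of large numbers give $\widehat V=u^\top\Sigma u+o_P(1)$. For $\mathbf c=e_1$ we have $1/K\le\|u\|\le1/\kappa$, so Lyapunov's central limit theorem applies to the oracle expansion. If $\Sigma=\mathbf I$, then $u^\top\Sigma u=(\mathbf I_{TT}^{-1})_{11}$. The power formula follows. □

## B Proofs for the Extremal Problem

For real $x$,
$$0\le\Psi(x)\le\min\{\varrho(x)^2/2,\ 1/16\},\qquad\Psi(x)=x^2/2\ \text{ if }|x|\le1/4.\tag{B.1}$$
The upper bounds follow from $\varrho(t)\le\varrho(x)+|t-x|$ and $\varrho\le1/2$. The equality follows by taking $t=2x$. Also, $\Psi$ is $1/4$-Lipschitz on $\mathbb R$, because $\varrho^2/4$ is. For $p>0$, write $\varrho_p(t)=p\varrho(t/p)$ and $\Psi_p(z)=p^2\Psi(z/p)$.

### B.1 Proof of Lemma 2.3

For the lower bound, take the entire function $F(z)=\cos(t\sqrt{z^2-1})/\cosh t$, which is classical in window design. We have
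$$(\mathrm{Im}\sqrt{z^2-1})^2=\tfrac12\{|z^2-1|-\mathrm{Re}(z^2-1)\}\le1+y^2.$$
Hence $|F(z)|\le2e^{ty^2/2}$ everywhere, and $|F(x)|\le2e^{-t}$ for real $|x|\ge1$. Letting $t\to\infty$ gives $\Lambda\ge1$.

For the upper bound, define $y_0$ by $\cosh(\pi/y_0)=7$, so that $y_0^2<1.423$. Consider the strip $|y|<y_0$ with the real rays $|x|\ge1$ removed. On this domain,
$$\frac12+\frac1\pi\,\mathrm{Re}\arcsin\frac{\cosh(\pi z/y_0)-3}{4}$$
is bounded and harmonic. It equals $1$ on the rays, $0$ on the edges of the strip, and $1/3$ at the origin. If $F$ satisfies (2.1), then Lemma D.2 and (B.1) give
$$0\le-\frac L3+\frac23\Big(\frac{y_0^2}2+\frac1{16}+b\Big).$$
Therefore $\Lambda\le y_0^2+1/8<1.55$. □

### B.2 Proof of Lemma 2.4

Let $L_0=1/(2c_1^2)$, so that $e^{-L_0a_1^2}=s^{-1/2}$, and fix $L\in(L_0,\Lambda)$. For a small $\varepsilon\in(0,1/20)$, put
$$\rho=\varepsilon/100,\qquad b=\rho^2/8,\qquad p=a_1/(1+2\sqrt\rho).$$

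*Step 1: rescaling.* Let $F_0$ and $t_0$ satisfy (2.1) for these $b$ and $L$. Put $k=\lfloor(1-3\varepsilon)p^2/t_0\rfloor$ and $F(z)=F_0(z/p)^k$. Then $F(0)=1$ and
$$|F(z)|\le\exp\{(1-3\varepsilon)\Psi_p(z)+bp^2\}.\tag{B.2}$$

For real $|x|\ge1+2\sqrt\rho$, consider the two half-discs of radius $\sqrt\rho$ centered at $x$. The function $t_0^{-1}\log|F_0|$ is at most $-L$ on their diameter and at most $1$ throughout. Within distance $\rho$ of the center, the arc has harmonic measure at most $(4/\pi)\arctan\sqrt\rho\le2\sqrt\rho$. Since $L<2$, Lemma D.2 gives
$$|F(x+w)|\le e^{-kt_0(L-6\sqrt\rho)}\qquad(x\in\mathbb R,\ |x|\ge a_1,\ |w|\le\rho p).\tag{B.3}$$

*Step 2: flattening at the origin.* With $dA$ denoting area measure, define
$$G(z)=\frac1\pi\int_{|w|\le\rho p}F(z+w)\,e^{-\bar wz-|w|^2}\,dA(w).$$
By Lemma D.3, the same integral over all of $\mathbb C$ equals $F(0)=1$. Use (B.2), $\Psi_p(z)\le|z|^2/2$ and $|z+w|^2\ge\frac23|z|^2-2|w|^2$. They show that the logarithm of the modulus of the integrand is at most
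$$bp^2+(\tfrac12-\varepsilon)|z|^2-(\tfrac12-3\varepsilon)|w|^2.$$
Integrating over $|w|>\rho p$ yields
$$|G(z)-1|\le4\exp\{-bp^2+(\tfrac12-\varepsilon)|z|^2\}.\tag{B.4}$$

If $|z|\ge p/4$ and $|w|\le\rho p$, the Lipschitz bound gives $\Psi_p(z+w)\le\Psi_p(z)+(8\rho+8\rho^2)|z|^2$. In this range we also have $|\bar wz|\le4\rho|z|^2$ and $bp^2\le16b|z|^2$. Hence
$$|G(z)|\le\exp\{(1-3\varepsilon)\Psi_p(z)+\varepsilon|z|^2/4\}\qquad(|z|\ge p/4).\tag{B.5}$$

Let $R(z)=ze^{-\varepsilon z^2/2}\{G(z)-1\}$. For $|z|\le p/4$, use (B.4) and $\Psi_p(z)=|z|^2/2$. For $|z|\ge p/4$, use (B.5) and $\Psi_p(z)\ge y^2/2$. In both cases,
$$|R(z)|\le4|z|\exp\{\Psi_p(z)-bp^2-\varepsilon|z|^2/8\}.\tag{B.6}$$

*Step 3: inverting the Gaussian convolution.* For real $t$, put
$$\psi_1(t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}R(x+iy)\,e^{(x+iy-t)^2/2}\,dy.$$
By (B.6) and Cauchy's theorem, this does not depend on the real number $x$. Taking $x=t$ gives $\psi_1(t)=\mathbb ER(t+i\xi')$, where $\xi'$ is an independent standard normal variable. The mean value property then gives
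$$\mathbb E\psi_1(\mu+\xi)=\mathbb ER(\mu+\xi+i\xi')=R(\mu).$$

Now differentiate under the integral with $x$ fixed. Then choose $x$ midway between $t$ and its nearest point in $\{0\}\cup\{|x|\ge p\}$. By (B.1), $\Psi_p(x)+(x-t)^2/2\le\varrho_p(t)^2/4$. Therefore
$$|\psi_1^{(j)}(t)|\le C_\varepsilon\,p^4e^{-bp^2}e^{\varrho_p(t)^2/4}\qquad(0\le j\le4).\tag{B.7}$$
If $\varrho_p(\mu)\le1$, then $\varrho_p(t)^2/2-(t-\mu)^2/2\le p/2$ for all $t$. Since $\varrho_p$ vanishes outside $[-p,p]$, we get $\mathbb Ee^{\varrho_p(\mu+\xi)^2/2}\le1+2pe^{p/2}$. By (B.7), $\mathbb E|\psi_1'(\mu+\xi)|^2\to0$ uniformly over such $\mu$.

*Step 4: conclusion.* Let
$$\psi_0(t)=(1-\varepsilon)^{-3/2}\,t\exp\Big\{-\frac{\varepsilon t^2}{2(1-\varepsilon)}\Big\},\qquad\psi=\psi_0+\mathrm{Re}\,\psi_1.$$
A Gaussian integral gives $\mathbb E\psi_0(\mu+\xi)=\mu e^{-\varepsilon\mu^2/2}$. Thus $g(\mu)=\mu e^{-\varepsilon\mu^2/2}\,\mathrm{Re}\,G(\mu)$, and $g(0)=0$. For $|\mu|\ge a_1$, (B.3) gives
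$$|g(\mu)|\le|\mu|e^{-(\varepsilon/2-\rho)\mu^2}e^{-kt_0(L-6\sqrt\rho)}\le e^{-L_0a_1^2},$$
provided that $\varepsilon$ is small and $s$ is large. This proves (a).

The first four derivatives of $\psi_0$ are bounded by an absolute constant. Together with (B.7) and $\varrho_p^2/4\le p^2/16\le(\log s)/16$, this proves (c). Step 3 proves the second part of (b). Finally, $\psi_0'\to1$ locally uniformly as $\varepsilon\to0$. Letting $\varepsilon\to0$ sufficiently slowly with $s$ proves the first part of (b). □

### B.3 The Dual Approximation

Let $\bar\pi$ be the distribution with density $p/(2\mu^2)$ on $|\mu|\ge p$, and let $f=\phi+\bar\pi*\phi$.

**Lemma B.1.** Fix $L_1>\Lambda$. As $p\to\infty$, there are finitely supported odd signed measures $\nu$ on $\{|\mu|\ge p\}$, with total variation $\|\nu\|\le e^{L_1p^2}$, such that
$$\int\frac{\{t\phi(t)-\nu*\phi(t)\}^2}{f(t)}\,dt\to0.$$

*Proof.* For $p\ge1$,
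$$1/f(t)\le Ce^{p/2}(p+|t|)^2e^{\varrho_p(t)^2/2}.\tag{B.8}$$
For $|t|\le p/2$, this follows from $f\ge\phi$. For $t>p/2$, integrate $\bar\pi$ over the unit interval starting at $\max(t,p)$. The remaining case is symmetric.

The functions $\nu*\phi$ allowed in the lemma form a convex symmetric subset of $L^2(1/f)$. Suppose that their distance from $t\phi(t)$ is at least $\delta_0>0$ along a sequence $p\to\infty$. Project $t\phi(t)$ onto the closure of this set, normalize the residual, and divide it by $f$. This gives an odd function $\psi$ with $\int\psi^2f=1$ and
$$\int\psi(t)\,t\phi(t)\,dt\ge\delta_0+\int\psi\cdot(\nu*\phi)\quad\text{for every allowed }\nu.$$
The left side is at most $1$, because $f\ge\phi$.

Let $g(z)=\int\psi(t)\phi(t-z)\,dt$, which is odd and entire. Taking $\nu$ supported on $\{\mu,-\mu\}$ shows that
$$g'(0)\ge\delta_0,\qquad\sup_{|\mu|\ge p}|g(\mu)|\le e^{-L_1p^2}.$$
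By the Cauchy–Schwarz inequality, (B.8) and the definition of $\Psi$,
$$|g(x+iy)|^2\le e^{y^2}\int\frac{\phi(t-x)^2}{f(t)}\,dt\le Ce^{y^2+p/2}\{p^3e^{2\Psi_p(x)}+(p+|x|)^2\}.$$
The two terms come from $|t|\le p$ and $|t|>p$. Hence $|g(z)|\le Ce^p(1+|z|)e^{\Psi_p(z)}$.

Put $F(z)=g(pz)/\{pz\,g'(0)\}$, so that $F(0)=1$. Using the maximum principle on $|pz|\le1$, we obtain
$$|F(z)|\le C\delta_0^{-1}e^pe^{p^2\Psi(z)}\ \ (z\in\mathbb C),\qquad|F(x)|\le\delta_0^{-1}e^{-L_1p^2}\ \ (x\in\mathbb R,\ |x|\ge1).$$
Taking $t=p^2\to\infty$ in (2.1) gives $\Lambda(b)\ge L_1$ for every $b>0$. This contradicts $L_1>\Lambda$. □

## C Proofs for Optimality

### C.1 Proof of Theorem 4.1

*Reduction to normal means.* Let $k=2s$, and restrict $\gamma$ to its first $k$ coordinates. Then
$$Y=\theta\zeta+(\gamma+\theta w)^\top X+\epsilon$$
is a regression on $k+1$ independent standard normal covariates, with coefficient $\vartheta=(\theta,\gamma+\theta w)$. Let $\mathbf X$ be its design matrix. Since $k=o(n)$, there is a deterministic $n'=(1+o(1))n$ such that $\|\mathbf X\|^2\le n'$ with probability tending to one.

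On this event, the responses can be generated from an independent vector $x\sim N(\sqrt{n'}\vartheta,\mathrm{Id}_{k+1})$ as
$$\mathbf Xx/\sqrt{n'}+N(0,\ \mathrm{Id}_n-\mathbf X\mathbf X^\top/n').$$
So it suffices to bound the power of randomized tests based on $x=(x_0,\dots,x_k)$.

Under the null, the means are $0$ and $\sqrt{n'}\gamma_j$. Under the alternative, they are $h_n=h\sqrt{n'/n}$ and $\sqrt{n'}\gamma_j+\tau$, where $\tau=h_n\omega/\sqrt k$.

*The priors.* Choose $c_1\in(c_0,c_*)$ and $L_1\in(\Lambda,1/(2c_1^2))$, and put $p=c_1\sqrt{\log s}$. Take $\nu=\nu^+-\nu^-$ from Lemma B.1. Its two parts have equal mass, and $\|\nu\|=o(\sqrt s)$. Thus $\varepsilon_n=3\tau\|\nu\|/2\to0$. Draw the means of $x_1,\dots,x_k$ independently from
$$\Pi_0=\tfrac34\delta_0+\tfrac14\{(1-\varepsilon_n)\bar\pi+3\tau\nu^+\}\quad\text{under the null},$$
$$\Pi_1=\tfrac34\delta_\tau+\tfrac14\{(1-\varepsilon_n)\bar\pi+3\tau\nu^-\}\quad\text{under the alternative}.$$
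In each case the atom of weight $3/4$ corresponds to $\gamma_j=0$. Every other value gives $|\gamma_j|\ge(p-\tau)/\sqrt{n'}$, which satisfies the signal condition for large $n$. The number of nonzero entries is $\mathrm{Binomial}(2s,1/4)$. Hence both priors put mass $1-o(1)$ on $\Omega(a)$.

*The priors cannot be distinguished.* Let $f_l=\Pi_l*\phi$. Then $f_0\ge f/8$ for large $n$, and
$$f_1(t)-f_0(t)=\tfrac34\{\phi(t-\tau)-\phi(t)-\tau t\phi(t)\}+\tfrac34\tau\{t\phi(t)-\nu*\phi(t)\}.$$
By Lemma B.1,
$$\int\frac{(f_1-f_0)^2}{f_0}\le C(e^{\tau^2}-1-\tau^2)+o(\tau^2)=o(1/k).$$
The two laws of $(x_1,\dots,x_k)$ are therefore at total variation distance $o(1)$. The remaining coordinate $x_0$ is independent of them, and is $N(0,1)$ or $N(h_n,1)$. The Neyman–Pearson lemma bounds the average power by $1-\Phi(z_\alpha-h)+o(1)$. □

### C.2 Proof of Theorem 4.3

Put
$$\mu=\sqrt{\log d/32},\qquad k=\lceil h\sqrt n/\mu^2\rceil\le s,\qquad\mu'=h\sqrt n/(k\mu)\le\mu.$$
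Then $k\mu^2/n\to0$.

Under $P_0$, let $(Y,Z)$ have unit variances and covariance $h/\sqrt n$, and be independent of $X\sim N(0,\mathrm{Id}_{d-1})$. This model has $\theta=h/\sqrt n$ and $\gamma=0$.

For a set $J$ of $k$ coordinates, let the Gaussian law $P_J$ have the same marginals for $(Y,Z)$ and for $X$, but with
$$\mathrm{Cov}(X,Y)=\mu\mathbf 1_J/\sqrt n,\qquad\mathrm{Cov}(X,Z)=\mu'\mathbf 1_J/\sqrt n.$$
Then $\mathrm{Cov}(Y,Z\mid X)=h/\sqrt n-k\mu\mu'/n=0$. Hence $\theta=0$ and $\gamma=\mu\mathbf 1_J/\sqrt n$. The design covariance tends to the identity, and $\sqrt{32}<6$. So $P_0$ and all the $P_J$ belong to $\mathcal P(a)$ for large $n$.

Whitening $(Y,Z)$ and computing the Gaussian integral gives
$$\int\frac{dP_J\,dP_{J'}}{dP_0}=\Big(1-\frac{m\,|J\cap J'|}{n}\Big)^{-1},\qquad m=(\mu,\mu')\,\mathrm{Cov}\{(Y,Z)\}^{-1}(\mu,\mu')^\top\le3\mu^2.$$
Let $J$ and $J'$ be independent and uniformly distributed. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Therefore
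$$1+\chi^2(\mathbb E_JP_J^{\otimes n},P_0^{\otimes n})\le\mathbb Ee^{6\mu^2|J\cap J'|}\le\exp\Big(\frac{k^2d^{3/16}}{d-1}\Big)\to1.$$
The rejection probability under $P_0$ thus exceeds its average over the null laws $P_J$ by at most $o(1)$. □

## D Supplementary Lemmas

We use the following standard facts.

**Lemma D.1** (Bernstein Inequalities). Let $W_1,\dots,W_k$ be centered i.i.d. vectors in a Hilbert space, whose lengths have $\psi_1$ norm at most $L$. For $0<x\le k$ and an absolute constant $C$ (Pinelis, 1994),
$$\mathbb P\Big(\Big\|\frac1k\sum_iW_i\Big\|>CL\sqrt{x/k}\Big)\le2e^{-x}.$$
If the $W_i$ are real with variance at most $v$, Chernoff's bound gives, for $0<x\le\sqrt k/C'$,
$$\mathbb P\Big(\Big|k^{-1/2}\sum_iW_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v}+\frac{C'x^3}{\sqrt k}\Big).$$
Here $C'$ depends only on $L$ and a positive lower bound for $v$.

**Lemma D.2** (Two-Constants Theorem; Ransford, 1995). Let $F$ be entire, and let $\mathcal D$ be a half-disc or the slit strip of Section B.1. Suppose that $\log|F|\le M$ on $\mathcal D$, and that $\log|F|\le m\le M$ on a boundary set whose harmonic measure from $z\in\mathcal D$ is $\omega$. Then $\log|F(z)|\le\omega m+(1-\omega)M$.

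**Lemma D.3** (Reproducing Formula; Bargmann, 1961). If $f$ is entire and $\int|f(w)|^2e^{-|w|^2}dA(w)<\infty$, then
$$f(z)=\frac1\pi\int f(w)\,e^{\bar wz-|w|^2}\,dA(w).$$
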